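# How Far from Bayes-Optimal Is Approximate Backward Induction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimal stopping (BOS) problems, such as the one BO-BOS solves to early-stop a training run, are commonly solved by forward simulation and backward induction on a summary statistic. We ask how much this procedure can lose when the summary represents the posterior belief exactly but is not Markov. With $N$ epochs, the last of which reveals the true hypothesis, we prove that the worst-case ratio of its risk to the Bayes risk is $\Theta((N/\log N)^{1/3})$, even with unlimited simulation. Rounding the summary to relative resolution $\delta$ contributes a further term of order $\delta N$. Averaging realized losses instead, as the Longstaff–Schwartz algorithm does, gives a worst-case ratio of $\Theta(\sqrt{\log N})$ with or without rounding. Weighting the sample paths reduces the ratio to $1+\sqrt{1+\delta}$, which is the best possible. All the lower bounds hold for increasing learning curves summarized by their running average.

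## 1. Introduction

The BO-BOS algorithm of Dai et al. (2019) decides when to abandon a training run by solving a BOS problem with the approximate backward induction of Brockwell & Kadane (2003) and Müller et al. (2007). Simulated learning curves are sorted into cells according to a summary statistic. The value of continuing from a cell is estimated by averaging the values of the cells its curves visit next. The resulting table of decisions is then used as if it were Bayes-optimal.

The motivation is that the summary stands in for the posterior belief. However, two histories can give the same belief and differ in how soon further information will arrive. Bahadur (1954) showed that a sufficient statistic loses nothing in a sequential problem if it is also *transitive*, which is a Markov-type condition. Non-Markov summaries are nevertheless used in practice (Tec et al., 2022). So, *if the summary represents the posterior belief perfectly, how far from Bayes-optimal can the computed table be?*

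Existing analyses do not answer this question. Greenshtein (1993) and van Zutphen et al. (2023) give conditions under which a summary is lossless. Closely related recursions are used in option pricing (Barraquand & Martineau, 1995; Tsitsiklis & Van Roy, 2001), alongside the variant of Longstaff & Schwartz (2001). Error bounds for these methods (Tsitsiklis & Van Roy, 2001; Egloff, 2005) and for state aggregation (Van Roy, 2006; Hutter, 2014) depend on how well the summary approximates the optimal *value function*. Representing the posterior does not ensure such an approximation. The closest work is that of Ma & Tzamos (2023), who achieve ratios of $2$ and $e/(e-1)$ against the Bayes risk with online rules that do not use the law of future observations. Their guarantees concern those rules and not backward induction.

We determine the worst-case ratio for three ways of averaging over a cell. For an exact summary and a last epoch that reveals the hypothesis, the results are as follows.

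| Quantity averaged over a cell | Worst-case risk / Bayes risk |
|---|---|
| Value of the next cell (Müller et al.; BO-BOS) | $\Theta((N/\log N)^{1/3})$ (Theorems 1 and 2) |
| Realized remaining loss (Longstaff–Schwartz) | $\Theta(\sqrt{\log N})$ (Theorem 3) |
| Weighted realized remaining loss (Section 3) | $2$, taken over all $N$ (Theorem 4) |

The first two rows are our main contribution. To our knowledge, they are the first prior-independent multiplicative guarantees for these recursions in this setting. The third row shows that the growth in $N$ is caused by the recursions and not by the summary.

## 2. Background and Problem Formulation

### 2.1. Bayesian Optimal Stopping

An unknown $\theta$ and observations $y_0,\dots,y_N$, with $N\ge2$, have a known joint distribution. Let $\mathcal F_n$ be generated by $y_0,\dots,y_n$. The observation $y_0$ is free and each later epoch costs $1$. There are finitely many terminal decisions $d$, with bounded losses $\ell(d,\theta)\ge0$. The *terminal risk*
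$$g_n\triangleq\min_d\mathbb E[\ell(d,\theta)\mid\mathcal F_n]$$
is a minimum of martingales and hence a supermartingale. In BO-BOS, $g_n=\min\{K_1p_n,K_2(1-p_n)\}$, in which $p_n$ is the posterior probability of the hypothesis $\theta_2$ that the run will beat the incumbent.

A stopping time $\tau\le N$ has risk $R(\tau)\triangleq\mathbb E[\tau+g_\tau]$. We write $\sigma$ for a minimizer and $R^*\triangleq R(\sigma)$ for the Bayes risk. Exact backward induction gives $R^*=\mathbb E\rho^*_0$, with
$$\rho^*_N=g_N,\qquad \rho^*_n=\min\{g_n,\,1+\mathbb E[\rho^*_{n+1}\mid\mathcal F_n]\}.$$

### 2.2. Approximate Backward Induction

A *summary* $S_n$ is an $\mathcal F_n$-measurable variable with finitely many values, called *cells*. A *table* marks every cell of every epoch as "stop" or "continue", with all cells of epoch $N$ marked "stop".

**Assumption 1** ($\delta$-accuracy). *For some $\delta\in[0,1]$, each $S_n$ determines a decision $e_n$ attaining $g_n$ and a number $\gamma_n\ge0$ such that $\gamma_n\le g_n\le(1+\delta)\gamma_n$.*

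A summary that determines the posterior is $0$-accurate. In BO-BOS, suppose the cost of one initial epoch is included in every loss. A geometric grid of $O(1+\delta^{-1}\log(1+\min\{K_1,K_2\}))$ intervals for $p_n$ is then $\delta$-accurate. Accuracy is preserved by refinement, so this grid can be appended to any other summary.

Some such assumption is needed. Suppose $\theta$ is revealed at epoch $1$ with probability $1-1/N$ and at epoch $N$ otherwise, and that $g_n=N^2$ until then. Then $R^*\le2$, while every table on a constant summary has risk at least $N$.

We replace simulation averages by expectations, so the losses studied below persist under unlimited simulation. By Assumption 1, the smallest average terminal loss in a cell is $\bar g_n\triangleq\mathbb E[g_n\mid S_n]$, and
$$\bar g_n\le(1+\delta)g_n,\qquad g_n\le(1+\delta)\bar g_n.\tag{1}$$

**Value averaging** is the recursion used in BO-BOS:
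$$\rho_N=\bar g_N,\qquad \rho_n=\min\{\bar g_n,\,1+\mathbb E[\rho_{n+1}\mid S_n]\}.\tag{2}$$
Its table stops at $\tau^V\triangleq\min\{n:\rho_n=\bar g_n\}$.

**Path averaging** is the Longstaff–Schwartz recursion. Starting from $Z_N=g_N$, it marks a cell "stop" if $\bar g_n\le1+\mathbb E[Z_{n+1}\mid S_n]$. It sets $Z_n=g_n$ in these cells and $Z_n=1+Z_{n+1}$ in the others. We denote its stopping time by $\tau^P$.

## 3. Weighted Backward Induction Algorithm

Both recursions give full weight to sample paths that a good rule would have stopped long before. In this section, we discount each path by its probability of surviving a simple randomized rule. Let
$$\beta\triangleq\sqrt{1+\delta},\qquad \pi_n\triangleq\frac1{1+\beta\gamma_n},\qquad w_n\triangleq\prod_{k<n}(1-\pi_k).$$

**Algorithm 1** Weighted Backward Induction

1. Simulate sample paths $(\theta,y_0,\dots,y_N)$.
2. On each path, compute all $w_n$ and $\ell_n\triangleq\ell(e_n,\theta)$, and set $Z_N=\ell_N$.
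3. **For** $n=N-1,\dots,0$ and each cell of epoch $n$:
   - Mark the cell "stop" if the sum of $w_n(\ell_n-1-Z_{n+1})$ over its paths is at most $0$, and "continue" otherwise.
   - On these paths, set $Z_n=\ell_n$ in the first case and $Z_n=1+Z_{n+1}$ in the second.

Let $\tau^W$ be the stopping time obtained with expectations in place of sums. In that case $\ell_n$ can be replaced by $g_n$.

The algorithm combines two known ideas. Stopping at a rate inversely proportional to the terminal risk comes from Ma & Tzamos (2023), and we claim no novelty for the upper bound of $2$ at $\delta=0$. A backward sweep weighted by a reference policy comes from Bagnell et al. (2003).

## 4. Theoretical Analysis

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Let $H\triangleq N+\|g_N\|_\infty$, so that $H=N$ if the last epoch reveals $\theta$ and correct decisions cost nothing.

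**Theorem 1.** *Under Assumption 1,*
$$R(\tau^V)\le C\,(H^{1/3}+\delta H)\,R^*.$$
*If $\delta\le H^{-3/4}$, then $R(\tau^V)\le C\,(H/\log H)^{1/3}R^*$.*

Our lower bounds use *learning-curve instances*. In these, the prior is supported on finitely many strictly increasing curves in $[0,1]$, observed without noise. The hypothesis $\theta_2$ is the event $y_N>3/4$, and $K_1=K_2$. The cells of each epoch are intervals of the running average.

**Theorem 2.** *For all sufficiently large $N$ and all $\delta\in[0,1]$, some $\delta$-accurate learning-curve instance has*
$$R(\tau^V)\ge c\,\big((N/\log N)^{1/3}+\delta N\big)\min_{0\le n\le N}R(n).$$
*For $\delta=0$, its cells are exactly the level sets of the posterior $p_n$.*

Value averaging can therefore lose this factor even against stopping at a fixed epoch. When $H=N$, Theorems 1 and 2 match up to constants for $\delta\le N^{-3/4}$ and for $\delta\ge N^{-2/3}$. Between these values they differ by a factor of $O((\log N)^{1/3})$. The failure is not visible in the algorithm's own risk estimate $\mathbb E\rho_0$, which is always $O(R^*\log H)$ (Lemma 2).

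The exponent has a simple source. The recursion treats a corridor of $L$ cells with two-way traffic as a random walk, which needs about $L^2$ epochs to cross it. Actual paths cross it in $L$ epochs. Thus paths that will learn $\theta$ at epoch $t\approx L^2$ can be made to look hopeless by a fraction of about $t^{-1/2}$ of paths that will not. If stopping costs about $N$, waiting until epoch $t$ costs about $t+Nt^{-1/2}$, which is of order $N^{2/3}$ for the best $t$.

**Theorem 3.** *Under Assumption 1, $R(\tau^P)\le16\sqrt{1+\log N}\,R^*$. For all sufficiently large $N$, some $0$-accurate learning-curve instance has $R(\tau^P)\ge\sqrt{(\log N)/8}\,R^*$.*

**Theorem 4.** *Under Assumption 1, $R(\tau^W)\le(1+\sqrt{1+\delta})R^*$. If each Bayes stopping region $\{\rho_n^*=g_n\}$ is a union of cells, then $R(\tau^W)=R^*$. For every $\alpha<1+\sqrt{1+\delta}$, there is a $\delta$-accurate learning-curve instance on which every table has risk greater than $\alpha R^*$.*

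The proofs are in Appendices A to D. Appendix D.1 also gives a finite-sample guarantee for Algorithm 1.

## 5. Conclusion

An exact representation of the posterior does not make approximate backward induction nearly Bayes-optimal. Its worst-case ratio grows like $(N/\log N)^{1/3}$, and two small changes to the averaging step reduce this first to $\sqrt{\log N}$ and then to a constant. Our examples use finite priors and large $N$, so they do not show that the Gaussian process prior in the experiments of Dai et al. (2019) behaves badly. The ratio for that prior remains open.

## A. Proof of Theorem 1

### A.1. Risk Decomposition

In this section, we write $\tau=\tau^V$. We freeze all processes after epoch $N$, which preserves (2). Since $\bar g_\tau=\rho_\tau\le H$, Equation (1) gives
$$R(\tau)\le\mathbb E\tau+2\int_0^H\Pr(\bar g_\tau>a)\,da.\tag{3}$$
Both terms will be compared with $R^*$ through the following lemma.

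**Lemma 1.** *We have $\mathbb E\min\{g_0,1\}\le R^*$, and $\mathbb E\min\{g_n,n\}\le R^*$ for all $n\ge1$.*

*Proof.* The first claim follows from $\min\{g_0,1\}\le\sigma+g_\sigma$. For the second, $(\min\{g_k,n\})_k$ is a supermartingale, so
$$\mathbb E\min\{g_n,n\}\le\mathbb E\min\{g_{\sigma\wedge n},n\}\le\mathbb E[g_\sigma\mathbb 1_{\sigma<n}+n\mathbb 1_{\sigma\ge n}]\le R^*.\qquad\square$$

### A.2. Upper Bound on $\mathbb E\tau$

For an integer $m$, define $X^m_m\triangleq\rho_m$ and $X^m_n\triangleq\mathbb E[X^m_{n+1}\mid S_n]$ for $n<m$. By (2),
$$\rho_n\le m-n+X^m_n,\qquad \mathbb EX_n^m=\mathbb E\rho_m.\tag{4}$$

**Lemma 2.** *For integers $1\le m\le H$, $\mathbb E\rho_m\le2R^*\log_2(4H/m)$. Moreover, $\mathbb E\rho_0\le2R^*\log_2(8H)$.*

*Proof.* For every $m\ge1$, (2) and (4) give $\rho_m\le\min\{\bar g_m,m\}+X_m^{2m}$. Hence $\mathbb E\rho_m\le2R^*+\mathbb E\rho_{2m}$ by (1) and Lemma 1. If $m\ge H$, then $\rho_m\le\min\{\bar g_m,m\}$, so $\mathbb E\rho_m\le2R^*$. The first claim follows by doubling $\lceil\log_2(H/m)\rceil$ times. The second follows from $\rho_0\le\min\{\bar g_0,1\}+X^1_0$. $\square$

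**Lemma 3.** $\mathbb E\tau\le C(\log H+\delta H)R^*$.

*Proof.* In a continuation cell, $\mathbb E[\rho_{n+1}\mid S_n]=\rho_n-1$. In a stopping cell,
$$\mathbb E[\rho_{n+1}\mid S_n]\le(1+\delta)\mathbb E[g_{n+1}\mid S_n]\le(1+\delta)\bar g_n=(1+\delta)\rho_n.$$
In both cases, $\mathbb 1_{\rho_n<\bar g_n}\le(1+\delta)\rho_n-\mathbb E[\rho_{n+1}\mid S_n]$. Summing over $n$ gives
$$\mathbb E\tau\le\sum_{n<N}\Pr(\rho_n<\bar g_n)\le\mathbb E\rho_0+\delta\sum_{n<N}\mathbb E\rho_n.$$
The claim follows from Lemma 2 and $\sum_{1\le m\le H}\log_2(4H/m)\le CH$. $\square$

### A.3. Upper Bound on $\Pr(\bar g_\tau>a)$

We split this event according to whether the table stops before a chosen epoch $t$, beginning with the late stops.

**Lemma 4.** *For an integer $1\le t\le a$, $\Pr(\tau\ge t,\ \bar g_\tau>a)\le2R^*/t$.*

*Proof.* On this event, $\min\{g_{\tau\vee t},t\}\ge t/2$ by (1). By optional stopping and Lemma 1, this variable has mean at most $R^*$. $\square$

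For the early stops, Doob's inequality is unavailable because $X_n^m$ need not be a martingale. The next lemma replaces it.

**Lemma 5.** *Let $0<a\le H$ and let $t\ge1$ be an integer. If $\eta\triangleq2\big(t/a+(1+\delta)^{2t}-1\big)\le1/2$, then*
$$\Pr(\tau<t,\ \bar g_\tau>a)\le\frac{4R^*}{a}\,\log_2\!\Big(\frac{16H}a\Big)\Big(3+\sqrt{\frac{8t}{\log(1/\eta)}}\Big).$$

*Proof.* Call the event $\mathcal A$. Let $J=\log(1/\eta)$, $m=\lfloor a/2\rfloor$ and $\mu=\mathbb E\rho_m$, and note that $m\ge a/4\ge t$. For $n\le t$, define the following nonnegative functions of $S_n$:
$$X_n=X^m_n,\qquad G_n=(1+\delta)^{2(t-n)}\bar g_n,\qquad Y_n=G_n-\rho_n+t-n.$$
By (1), $G_n$ is an $\mathcal F_n$-supermartingale, so $\kappa_n\triangleq G_n-\mathbb E[G_{n+1}\mid S_n]\ge0$. Equations (2) and (4) give
$$\mathbb E[Y_{n+1}\mid S_n]\le Y_n-\kappa_n,\qquad G_n-a/2\le X_n+Y_n.\tag{5}$$
On $\mathcal A$ we have $X_\tau\ge\bar g_\tau-a/2>\bar g_\tau/2$ and $Y_\tau\le\eta\bar g_\tau/2$. Hence $Y_\tau<\eta X_\tau$.

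*Step 1: crossings of one level.* Fix $v>0$. When $Y_n<vX_n$, write $\min\{Y_{n+1},vX_{n+1}\}$ as $Y_{n+1}-(Y_{n+1}-vX_{n+1})^+$. Otherwise, bound it by $vX_{n+1}$. Conditioning on $S_n$, using (5) and summing over $n$ gives
$$\sum_{n<t}\mathbb E\Big[\big(\kappa_n+(Y_{n+1}-vX_{n+1})^+\big)\mathbb 1_{Y_n<vX_n}\Big]\le\mathbb E\min\{Y_0,vX_0\}\le v\mu.\tag{6}$$

*Step 2: averaging over levels.* Define
$$W_n=\frac1J\int_\eta^1\mathbb 1_{Y_n<vX_n}\frac{dv}v,\qquad D_n=(W_n-W_{n+1})^+.$$
Then $D_n\le W_n\le\mathbb 1_{Y_n<X_n}$. Suppose $D_n>0$, and let $u=e^{-JW_n}$ and $u'=e^{-JW_{n+1}}$. We have $Y_n<vX_n$ for all $v\in(u,u')$, and $Y_{n+1}\ge u'X_{n+1}$. Therefore
$$\int_\eta^1(Y_{n+1}-vX_{n+1})^+\mathbb 1_{Y_n<vX_n}\frac{dv}{v^2}\ge X_{n+1}\int_u^{u'}\frac{u'-v}{v^2}\,dv=X_{n+1}\big(e^{JD_n}-1-JD_n\big),$$
which is at least $X_{n+1}J^2D_n^2/2$. Integrating (6) against $v^{-2}dv$ over $[\eta,1]$ thus yields $\sum_{n<t}\mathbb E[X_{n+1}D_n^2]\le2\mu/J$. By the Cauchy–Schwarz inequality and (4),
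$$\sum_{n<t}\mathbb E[X_{n+1}D_n]\le\mu\sqrt{2t/J}.\tag{7}$$

*Step 3: following a path beyond $\tau$.* On $\mathcal A$, let $U_n=\min_{\tau\le k\le n}W_k$. Then $U_\tau=1$ and $0\le U_n-U_{n+1}\le D_n$. Summation by parts gives
$$\frac a2<G_\tau-\frac a2=\Big(G_t-\frac a2\Big)U_t+\sum_{n=\tau}^{t-1}(G_n-G_{n+1})U_n+\sum_{n=\tau}^{t-1}\Big(G_{n+1}-\frac a2\Big)(U_n-U_{n+1}).$$
We multiply by $\mathbb 1_{\mathcal A}$ and bound the three terms on the right.

- The first is at most $(X_t+Y_t)\mathbb 1_{Y_t<X_t}\le2X_t$ by (5).
- In the second, $\mathbb 1_{\mathcal A}\mathbb 1_{\tau\le n}U_n$ is $\mathcal F_n$-measurable and at most $\mathbb 1_{Y_n<X_n}$. Since $\mathbb E[G_n-G_{n+1}\mid\mathcal F_n]\ge0$, the $n$-th summand has mean at most $\mathbb E[\kappa_n\mathbb 1_{Y_n<X_n}]$.
- In the third, (5) bounds the $n$-th summand by $2X_{n+1}D_n+(Y_{n+1}-X_{n+1})^+\mathbb 1_{Y_n<X_n}$.

Applying (6) with $v=1$ and (7), we get $\frac a2\Pr(\mathcal A)\le2\mu+\mu+2\mu\sqrt{2t/J}$. Finally, $\mu\le2R^*\log_2(16H/a)$ by Lemma 2. $\square$

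### A.4. Putting Things Together

For any $a_0\ge1$, Equation (1), optional stopping and Lemma 1 give
$$\int_0^{a_0}\Pr(\bar g_\tau>a)\,da\le2a_0\,\mathbb E\min\{g_\tau,1\}\le2a_0R^*.\tag{8}$$
We also use $\int_0^Ha^{-2/3}\log(eH/a)\,da=12H^{1/3}$.

**The general bound.** If $\delta>1/20$, take $a_0=H$ in (8). Otherwise, take $a_0=512$, and for $a_0\le a\le H$ let $t=\lfloor\min\{a^{2/3},1/(20\delta)\}\rfloor$. Then $\eta\le2(1/8+e^{0.1}-1)<1/2$, and Lemmas 4 and 5 give
$$\Pr(\bar g_\tau>a)\le CR^*\big(a^{-2/3}\log(eH/a)+\delta\big).$$
In both cases, the integral in (3) is at most $C(H^{1/3}+\delta H)R^*$.

**The bound for $\delta\le H^{-3/4}$.** Let $t=\lceil a^{2/3}(\log a)^{1/3}\rceil$. For $a\le H$ we have $\delta\le a^{-3/4}$, so $\eta\le a^{-1/13}\le1/2$ once $a$ exceeds an absolute constant $a_0$. Lemmas 4 and 5 now give
$$\Pr(\bar g_\tau>a)\le CR^*a^{-2/3}(\log a)^{-1/3}\log(eH/a).$$
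Above $a_0$, the range $a\le\sqrt H$ contributes at most $CR^*H^{1/6}\log H$ to the integral. The remaining range contributes at most $CR^*(H/\log H)^{1/3}$.

Combining these estimates with (3), (8) and Lemma 3 proves Theorem 1. $\square$

## B. Proof of Theorem 2

### B.1. A Family of Instances

In this section, we first describe the construction behind all our lower bounds. One of finitely many *types* is drawn with probability proportional to a given weight and is observed at epoch $0$. Each type has a *deadline* $1\le D\le N$ and a *schedule* $0<x_0\le\dots\le x_{D-1}$. Let $K_1=K_2=K$ be at least twice every schedule value.

Given the type, a martingale $p_n$ starts at $x_0/K$. While $n+1<D$, it moves from $x_n/K$ to $x_{n+1}/K$ with probability $x_n/x_{n+1}$, and is otherwise absorbed at $0$. At epoch $D$, it is absorbed at $1$ with probability $p_{D-1}$ and at $0$ otherwise. We observe this process and set $\theta=\theta_2$ if and only if $p_N=1$, so $p_n$ is the posterior.

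A path is *open* while $0<p_n<1$, and *closed* afterwards. Open paths have $g_n=x_n$ and share the same best decision. Closed paths have $g_n=0$ and occupy two cells of their own, according to $p_n$. Given the type, the rule that stops at epoch $n\le D$, or upon closing if that is earlier, has risk
$$x_0\Big(\sum_{k<n}\frac1{x_k}+\mathbb 1_{n<D}\Big).\tag{9}$$

**Lemma 6.** *Every such instance, with any partition of the open histories into cells, is equivalent to a learning-curve instance.*

*Proof.* For $n<N$, label the finitely many histories by distinct numbers $u_n\in[0,1]$, so that different cells occupy disjoint intervals. With $u_{-1}=0$, put
$$y_n=\frac{n+1}{2N+2}+\varepsilon\big((n+1)u_n-nu_{n-1}\big)\quad(n<N),\qquad y_N=\frac{1+\mathbb 1_{\theta=\theta_2}}2.$$
For small $\varepsilon>0$, these curves are strictly increasing in $[0,1]$. For $n<N$, the running average is a constant plus $\varepsilon u_n$, which recovers both the history and the cell. At epoch $N$, a threshold on the running average separates the two hypotheses. $\square$

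### B.2. Lower Bound for an Exact Summary

Let
$$G=N/2,\qquad t=\lceil N^{2/3}(\log N)^{1/3}\rceil,\qquad L=\lceil\sqrt{t\log N}\rceil,\qquad\omega=2(\log N)/L.$$
For large $N$ we have $2L\le t\le N/2$ and $\omega\le1$, so $(1+\omega)^L\ge e^{\omega L/2}>G$.

For each $j\in\{-2L,\dots,t-1\}$, there is a *returning* type of weight $1$ and a *trapped* type of weight $\omega$. With $k=n-j$, the *position* of such a type at epoch $n\le t$ is

- $k^+$, if $k\le L$;
- $(2L+1-k)^+$, if $k>L$ and the type is returning;
- $\infty$, if $k>L$ and the type is trapped.

All schedules are constant and equal to $G$. The deadline is $t$ if the position at epoch $t$ is $0$, and $N$ otherwise. Before epoch $t$, the cells are the positions. From epoch $t$ onwards, all open paths share one cell.

**Risk of a fixed epoch.** A type with deadline $N$ is trapped or has $1\le t-j\le2L$. Hence
$$R(t)\le t+G(\omega+2L/t)\le Ct.$$

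**Risk of value averaging.** Fix $n<t$. The paths at position $i\in\{1,\dots,L-1\}$ move to $i+1$ and $i-1$ with total weights $1+\omega$ and $1$. Those at position $L$ move to $\infty$, $L$ and $L-1$ with weights $\omega$, $1$ and $1$. Let $v(i)=(1+\omega)^{-i}$ and $v(\infty)=0$. At every position $i\neq0$, the average of $v$ over the next position equals $v(i)$.

At epoch $t$, the paths at nonzero positions have $\rho_t=\min\{G,N-t\}=G$. By backward induction in (2), $\rho_n\ge G(1-v(i))$ at position $i$ for all $n\le t$, the case $i=0$ being trivial. The continuation value at position $L$ is therefore at least
$$1+G-G(1+\omega)^{-L}>G.\tag{10}$$
So position $L$ is marked "stop" in every epoch $n<t$. The types visiting it in these epochs have total probability $t/(t+2L)\ge1/2$. Each of them is stopped while open, so $R(\tau^V)\ge N/4$. The ratio $R(\tau^V)/R(t)$ is thus at least $c(N/\log N)^{1/3}$.

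**Making the posterior the summary.** Give the open cells of each epoch distinct labels $\xi_n\in[0,1)$, and use the nondecreasing schedules $G+\varepsilon(n+\xi_n)$. The cells are now the level sets of $p_n$. As $\varepsilon\to0$, the terminal risks and transition probabilities of the open cells converge to those above. For small $\varepsilon$, the strict inequality in (10) therefore still forces a stop at position $L$, and both risk estimates hold up to a factor of $2$.

### B.3. Lower Bound for a Rounded Summary

Let $\delta>0$ and $G=6/\delta$. Take three equally likely types with deadline $N$ and constant schedules $G+6$, $G$ and $G$. There are two open cells, $\mathsf A$ and $\mathsf B$. The first type stays in $\mathsf A$. The other two start in different cells and exchange cells in every epoch.

This summary is $\delta$-accurate, with $\bar g_n=G+3$ in $\mathsf A$ and $\bar g_n=G$ in $\mathsf B$. The continuation value in $\mathsf A$ is at most $1+\frac12(G+3)+\frac12G<G+3$. The first type thus runs until epoch $N$, which gives $R(\tau^V)\ge N/3$. In contrast, $R(0)=G+2\le8/\delta$, so the ratio is at least $\delta N/24$.

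Taking the worse of the two instances and applying Lemma 6 proves Theorem 2. $\square$

## C. Proof of Theorem 3

### C.1. Risk Decomposition

In this section, let $b=\sqrt{1+\log N}$, $z_n=\mathbb E[Z_n\mid\mathcal F_n]$ and $q_n=1+\mathbb E[z_{n+1}\mid\mathcal F_n]$. Let $\mathcal S_n$ be the event that the cell at epoch $n$ is marked "stop". Then $z_n=g_n$ on $\mathcal S_n$, $z_n=q_n$ elsewhere, and $z_n\ge\rho_n^*$. The marking rule ensures that
$$\mathbb E[z_n-g_n\mid S_n]\le0\ \text{ everywhere},\qquad\mathbb E[g_n-q_n\mid S_n]\le0\ \text{ on }\mathcal S_n.\tag{11}$$
Split $\mathcal S_n$ into $\mathcal L_n=\mathcal S_n\cap\{\gamma_n\le2b(n+1)\}$ and $\mathcal H_n=\mathcal S_n\setminus\mathcal L_n$, both of which are unions of cells. Telescoping up to $\sigma$, as in the performance difference identity of Kakade & Langford (2002), gives
$$R(\tau^P)=\mathbb E\Big[\sigma+z_\sigma+\sum_{n<\sigma}(g_n-q_n)\mathbb 1_{\mathcal S_n}\Big]\le R^*+\mathbb Ez_\sigma+R_{\mathcal L}+R_{\mathcal H},\tag{12}$$
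in which $R_{\mathcal L}\triangleq\sum_{n<N}\mathbb E[(g_n-q_n)^+\mathbb 1_{\mathcal L_n}]$ and $R_{\mathcal H}$ is defined likewise. We need two counting bounds.

**Lemma 7.** *We have*
$$\sum_{n<N}\Pr\big(g_n>b(n+1)\big)\le bR^*,\qquad\sum_{n<N}\Pr\big(z_n>(1+1/b)g_n\big)\le2bR^*.$$

*Proof.* Since $\mathbb E[g_n\mathbb 1_{\sigma\le n}]\le\mathbb Eg_\sigma$, the $n$-th term of the first sum is at most $\Pr(\sigma>n)+\mathbb Eg_\sigma/(b(n+1))$. The sum is thus at most $\mathbb E\sigma+b\,\mathbb Eg_\sigma\le bR^*$.

For the second sum, cells with $\gamma_n=0$ have $z_n=g_n=0$ and contribute nothing. In any other cell,
$$\frac{\gamma_n}b\Pr\big(z_n>(1+1/b)g_n\mid S_n\big)\le\mathbb E[(z_n-g_n)^+\mid S_n]\overset{\rm(i)}\le\mathbb E[(g_n-z_n)^+\mid S_n]\overset{\rm(ii)}\le2\gamma_n\Pr(\rho_n^*<g_n\mid S_n),$$
in which (i) uses (11), and (ii) uses $z_n\ge\rho_n^*$ and Assumption 1. Finally, $\mathbb 1_{\rho_n^*<g_n}\le\rho^*_n-\mathbb E[\rho^*_{n+1}\mid\mathcal F_n]$, so $\sum_{n<N}\Pr(\rho^*_n<g_n)\le R^*$. $\square$

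### C.2. Upper Bounds on the Three Terms

**Lemma 8.** *We have $\mathbb Ez_\sigma\le(2b+2)R^*$ and $R_{\mathcal L}\le4bR^*$.*

*Proof.* Let $\sigma'$ be the first $n\ge\sigma$ with $z_n\le(1+1/b)g_n$. The cells visited for $\sigma\le n<\sigma'$ are marked "continue". By Lemma 7 and optional stopping,
$$\mathbb Ez_\sigma=\mathbb E[\sigma'-\sigma+z_{\sigma'}]\le2bR^*+2\mathbb Eg_\sigma.$$

Next, let $m_n=\min\{g_n,z_n\}$. Since $\mathbb E[m_{n+1}\mid\mathcal F_n]\le\min\{g_n,q_n\}$,
$$(g_n-q_n)^+\mathbb 1_{\mathcal S_n}=m_n-\min\{g_n,q_n\}\le m_n-\mathbb E[m_{n+1}\mid\mathcal F_n].$$
Let $\lambda$ be the first $n$ with $g_n\le4b(n+1)$, or $N$ if there is none. The event $\mathcal L_n$ implies $n\ge\lambda$, so summing from $\lambda$ gives $R_{\mathcal L}\le\mathbb Eg_\lambda$. On $\{\lambda<\sigma\}$ we have $g_\lambda\le4b\sigma$, while $\mathbb E[g_\lambda\mathbb 1_{\lambda\ge\sigma}]\le\mathbb Eg_\sigma$. Hence $R_{\mathcal L}\le4bR^*$. $\square$

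**Lemma 9.** $R_{\mathcal H}\le(5b+2)R^*$.

*Proof.* Define
$$I_n=\mathbb 1_{g_n>b(n+1)},\qquad A_n=\min\{g_n/b,\,n+1\},\qquad A_n'=\min\{g_n/b,\,2n+2\},\qquad\psi_n=2A_n-A_n'.$$
Then $\psi_n\ge0$, with $\psi_n=g_n/b$ when $I_n=0$ and $\psi_n=0$ on $\mathcal H_n$. Jensen's inequality gives $\mathbb E[A_{n+1}\mid\mathcal F_n]\le A_n+I_n$ and $\mathbb E[A'_{n+1}\mid\mathcal F_n]\le A'_n+2I_n$. Consequently, $\Delta_n\triangleq2I_n+A_n'-\mathbb E[A'_{n+1}\mid\mathcal F_n]$ satisfies
$$\Delta_n\ge0,\qquad\mathbb E[\psi_{n+1}\mid\mathcal F_n]\le\psi_n+\Delta_n,\qquad\sum_{n<N}\mathbb E\Delta_n\le(2b+2)R^*,$$
in which the last bound uses Lemmas 1 and 7.

Let $f_n=(z_n-g_n-\psi_n)^+$, so that $f_N=0$. Since $g_n$ is a supermartingale,
$$q_n-g_n-\psi_n\le1+\Delta_n+\mathbb E[f_{n+1}\mid\mathcal F_n].$$
If $f_n>0$, the cell is marked "continue" and the left side equals $f_n$. On $\mathcal H_n$, we have $f_n=0$ and the left side equals $q_n-g_n$. In either case, $I_n=1$ or $z_n>(1+1/b)g_n$. Therefore
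$$f_n+(q_n-g_n)^+\mathbb 1_{\mathcal H_n}\le I_n+\mathbb 1_{z_n>(1+1/b)g_n}+\Delta_n+\mathbb E[f_{n+1}\mid\mathcal F_n].$$
Summing and applying Lemma 7 gives $\sum_{n<N}\mathbb E[(q_n-g_n)^+\mathbb 1_{\mathcal H_n}]\le(5b+2)R^*$. By (11), this sum is at least $R_{\mathcal H}$. $\square$

Substituting Lemmas 8 and 9 into (12) yields $R(\tau^P)\le(11b+5)R^*\le16bR^*$.

### C.3. Matching Lower Bound

Let $T=\lfloor\sqrt N\rfloor$, $h=(\sum_{n=1}^T1/n)^{1/2}$ and $a_n=h(n+1)$. We use the following types in the construction of Appendix B.1, with the level sets of $p_n$ as cells.

- A *slow* type has weight $1/a_0$, schedule $a_{n\wedge T}$ and deadline $N$.
- For each $0\le j<T$, *fast* type $j$ has weight $1/a_j^2$, constant schedule $a_j$ and deadline $j+1$.

We claim that $Z_n=g_n$ on slow paths for all $n\le T$. From epoch $T$ onwards only slow paths are open, and they have $Z_T=\min\{a_T,N-T\}=a_T$ for large $N$. For $n<T$, the cell with $g_n=a_n$ contains open slow paths of total weight $1/a_n$ and fast type $n$. By induction, its continuation value is
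$$1+\frac{a_n}{a_n+1}\,a_n=a_n+\frac1{a_n+1}>a_n.$$
This cell is marked "stop", which proves the claim. In particular, every fast type is stopped while open.

Let $\nu$ be the total weight. Then $\nu R(\tau^P)\ge\sum_{j<T}1/a_j=h$. Stopping the slow type at once and running each fast type to its deadline gives
$$\nu R^*\le1+\sum_{j<T}(j+1)/a_j^2=2.$$
Since $h^2\ge\log(T+1)\ge\frac12\log N$, Lemma 6 completes the proof of Theorem 3. $\square$

## D. Proof of Theorem 4

### D.1. Upper Bound on $R(\tau^W)$

In this section, we compare Algorithm 1 with the randomized rule that stops at epoch $n<N$ with probability $\pi_n$. Let $r_n=\pi_ng_n+1-\pi_n$ and $\Phi_n=\mathbb E[\sum_{k<n}w_kr_k+w_nZ_n]$. Then $\Phi_0=R(\tau^W)$, and $\Phi_N$ is the risk of the randomized rule. Moreover,
$$\Phi_{n+1}-\Phi_n=\mathbb E\big[w_n\big(\pi_ng_n+(1-\pi_n)(1+Z_{n+1})-Z_n\big)\big]\ge0,\tag{13}$$
because $\pi_n$ is constant in each cell and the algorithm selects the option with the smaller weighted mean.

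From $1-\pi_n=\beta\gamma_n\pi_n$ and $\gamma_n\le g_n\le\beta^2\gamma_n$, we get $r_n\le(1+\beta)\min\{1,\pi_ng_n\}$. Since $w_{n+1}$ is $\mathcal F_n$-measurable, we also have $w_n\pi_ng_n\le w_ng_n-\mathbb E[w_{n+1}g_{n+1}\mid\mathcal F_n]$. It follows that
$$\Phi_N\le(1+\beta)\,\mathbb E\Big[\sigma+\sum_{\sigma\le n<N}w_n\pi_ng_n+w_Ng_N\Big]\le(1+\beta)\,\mathbb E[\sigma+w_\sigma g_\sigma]\le(1+\beta)R^*.$$

**Exactness.** Suppose the Bayes stopping regions are unions of cells, and assume inductively that $\mathbb E[Z_{n+1}\mid\mathcal F_{n+1}]=\rho^*_{n+1}$. In each cell, $g_n-1-\mathbb E[\rho^*_{n+1}\mid\mathcal F_n]$ is either nonpositive throughout or positive throughout. In the second case $w_n>0$ almost surely, because $w_n=0$ forces $g_n=0$. The algorithm therefore takes the Bayes decision in every cell, which completes the induction.

**Finitely many paths.** Suppose there are $Q$ independent paths, at most $M$ cells per epoch, and $\ell\le K$. By Hoeffding's inequality, with probability at least $1-\delta'$, the empirical risks of all tables are within
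$$\epsilon_Q=(N+K)\sqrt{\frac{MN\log2+\log(2/\delta')}{2Q}}$$
of their true risks. The randomized rule is a fixed mixture of tables, and (13) holds for empirical means with $\ell_n$ in place of $g_n$. On this event, the output of Algorithm 1 has risk at most $(1+\beta)R^*+2\epsilon_Q$.

### D.2. Lower Bound for Every Table

We use a standard consequence of Ramsey's theorem.

**Lemma 10.** *Given integers $l\ge k\ge1$ and $\eta>0$, every sufficiently large $m$ has the following property. For any events $E_1,\dots,E_m$ of probability at most $p\le1$, there is a set of $l$ indices such that any $j\le k$ of the corresponding events all fail with probability at least $(1-p)^j-\eta$.*

*Proof.* Call a set of $j$ indices *good* if it satisfies this bound. For large $m$, Ramsey's theorem gives a set $I$ with $|I|\ge\max\{l,k^2/\eta\}$ such that, for each $j\le k$, either all its $j$-subsets are good or none is.

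Draw $j$ indices independently and uniformly from $I$. By Jensen's inequality, their events all fail with probability at least $(1-p)^j$. An index is repeated with probability at most $\eta/2$. Hence some $j$-subset is good, and so all are. $\square$

Fix $1<\alpha<1+\beta$. Choose $0<\eta<\epsilon$, with $1/\epsilon$ an integer, and an integer $k$, so that $x\triangleq(\epsilon+\eta)/\beta^2<1$, $p\triangleq(\alpha-1)x/(1-x)<1$, and
$$1+\epsilon\sum_{j=1}^k\big((1-p)^j-(1+\alpha)\eta\big)>\alpha.\tag{14}$$
This is possible because the left side tends to $1+\beta^2/(\alpha-1)>\alpha$ as $\eta\to0$, then $k\to\infty$, and then $\epsilon\to0$. Take $m$ from Lemma 10 with $l=k+1/\epsilon$, and let $\zeta=\eta/m$.

Divide epochs $0,\dots,N-1$ into $m$ consecutive blocks whose lengths satisfy $t_{i+1}\ge t_i\epsilon/\zeta$. For each $I\subseteq\{1,\dots,m\}$ and $r\in\{1,\beta^2\}$, create a type $(I,r)$ with deadline $N$. In block $i$, it is *active* with schedule value $rt_i/\epsilon$ if $i\in I$, and *inactive* with value $rt_i/\zeta$ otherwise. These schedules are nondecreasing. The open cells of each epoch are "active" and "inactive", so the summary is $\delta$-accurate.

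Suppose that, for every choice of weights, some table has risk at most $\alpha R^*$. We may assume that tables stop closed paths. Since the type is observed, $R^*$ is linear in the type probabilities. The minimax theorem then provides a random table whose expected risk on *each* type is at most $\alpha$ times that type's Bayes risk.

Let $E_0$ be the event that this table marks some inactive cell "stop". Let $E_i$ be the event that it marks some active cell of block $i$ "stop". Measure the risk of each type in units of its $x_0$. By (9), stopping while open costs $1$, passing an active block costs $\epsilon/r$, and passing an inactive block costs $\zeta/r$.

- Type $(\emptyset,1)$ has Bayes risk $\eta$, so $\Pr(E_0)\le\alpha\eta$.
- Type $(\{i\},\beta^2)$ has Bayes risk $x'\le x$. The table pays at least $x'$ always and at least $1$ on $E_i$. Hence $x'+(1-x')\Pr(E_i)\le\alpha x'$, which gives $\Pr(E_i)\le p$.

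Now let $I=\{i_1<\dots<i_l\}$ be given by Lemma 10, and consider type $(I,1)$, whose Bayes risk is at most $1$. For each $j\le k$, the table pays for all of block $i_j$ with probability at least $(1-p)^j-\eta-\alpha\eta$. It also pays at least $1$ more, either by stopping or by passing the last $1/\epsilon$ active blocks. By (14), its expected risk exceeds $\alpha$, which is a contradiction.

Some choice of weights therefore defeats every table, and Lemma 6 turns it into a learning-curve instance. $\square$
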